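\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

\title{Disjunctive Convex Hulls\\ beyond Cross Polytopes with Common Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

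\begin{abstract}
A choice among $n+1$ polytopes in $\R^d$, encoded by $n$ binary variables, has a convex
hull $\D\subset\R^{d+n}$. For cross polytopes with common axes, Qu and Lee described $\D$
by spanning trees and proved the sharp bound $n+1+2^d\binom{n+d-1}{n}$ on its number of
facets. We extend their theorem in two directions. First, we let each cross polytope have
its own axes. Under a dominance condition, we give all facets of $\D$ by determinantal
formulas, and their number is again $n+1+2^d\binom{n+d-1}{n}$. Among centrally symmetric
polytopes, the condition characterizes the generic facet structure found by Qu and Lee.
For every choice of axes, it holds for all logarithmic axis lengths outside finitely many
slabs, which have width zero for common axes. We also prove that the same number is the
exact minimum over all centrally symmetric polytopes in general position. Second, we
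replace the orthants by an arbitrary complete simplicial fan, and we characterize when
spanning trees describe $\D$. In that case we obtain sharp bounds for the vertical faces
of every dimension, and a separation algorithm. This covers sorted $\ell_1$ balls and,
for every finite reflection group $W$, the polars of $W$-permutohedra, where $|W|$ takes
the place of $2^d$.
\end{abstract}

\begin{keyword}
mixed-integer optimization \sep disjunction \sep cross polytope \sep facet \sep
mixed volume \sep simplicial fan \sep reflection group
\end{keyword}
\end{frontmatter}

\section{Introduction}

Qu and Lee \cite{QL3} determined the convex hull $\D$ of a disjunction of any number of
generalized cross polytopes, that is, of sets $\{x:\sum_i a_i|x_i|\le1\}$. They had
earlier treated two such polytopes \cite{QL2}, as well as polygons and certain polytopes
with a common constraint matrix \cite{QL1}. Their proof reads the facets off a bipartite
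graph on the polytopes and the coordinates. It uses two hypotheses: all polytopes have
the same axes, and all are cross polytopes.

Our goal is to remove each hypothesis in turn. Without common axes there is no such
graph, and the number of facets can be far larger (Example \ref{ex:many}). Nevertheless,
the facet structure of \cite{QL3} occurs for every choice of axes, and we determine
exactly when. For polytopes of other shapes that share a simplicial fan, we determine
exactly when spanning trees give the facets.

\medskip
\noindent{\bf Definitions and notation.}
Let $n,d\ge1$, $[d]:=\{1,\dots,d\}$, $N:=\{1,\dots,n\}$ and $N_0:=N\cup\{0\}$. Let
$\Po_k\subset\R^d$, for $k\in N_0$, be polytopes with the origin in their interiors.
Translating the polytopes separately changes the hull only by an affine bijection
\cite{QL2}, so our results also apply to translates. Let
$\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\R^n$, put $\mathbf e_0:=0$, and
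define
\[
\bar\Po_k:=\Po_k\times\{\mathbf e_k\},\qquad
\D:=\conv\bigcup_{k\in N_0}\bar\Po_k .
\]
For a point $(x,z)\in\R^{d+n}$, we put $z_0:=1-\sum_{k\in N}z_k$. Thus $(x,z)\in\D$ if
and only if $z_k\ge0$ for all $k\in N_0$ and $x\in\sum_{k\in N_0}z_k\Po_k$.

For $\alpha\ne0$, let $M_k(\alpha)>0$ be the maximum of $\alpha^\top x$ on $\Po_k$, and
let $\Po_k^\alpha$ be the face on which it is attained. The \emph{support inequality}
\begin{equation}\tag{$F(\alpha)$}
\alpha^\top x\le\sum_{k\in N_0}M_k(\alpha)z_k
\end{equation}
describes the face $\D^\alpha:=\conv\bigcup_k\Po_k^\alpha\times\{\mathbf e_k\}$. It is
\emph{normalized} if $M_0(\alpha)=1$. The faces $\D^\alpha$ are called \emph{vertical};
they are exactly the proper faces that meet every $\bar\Po_k$. The remaining facets are
described by the $n+1$ inequalities $z_k\ge0$, for $k\in N_0$ (see \cite{QL1}). We write
$f(\D)$ for the total number of facets.

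Let $\Lambda_j$ be the set of vectors in $\mathbb Z_+^{N_0}$ with coordinate sum $j$, so
that $|\Lambda_{d-1}|=\binom{n+d-1}{n}$, and let $\one_k$ be the $k$-th unit vector of
$\mathbb Z^{N_0}$. The polytopes are in \emph{general position} if every vertical facet
is a simplex, that is, has exactly $n+d$ vertices. Such a facet has \emph{type}
$t\in\Lambda_{d-1}$ if $t_k+1$ of its vertices lie in $\bar\Po_k$, for each $k$.

\medskip
\noindent{\bf Organization and contributions.}
In \S\ref{sec:prior}, we state the theorem of Qu and Lee.
In \S\ref{sec:frames}, we introduce dominant frames and use them to describe $\D$ for
cross polytopes with arbitrary axes (Theorem \ref{thm:description} and
Proposition \ref{prop:cramer}).
In \S\ref{sec:existence}, we show that dominant frames exist for every choice of axes and
most choices of lengths (Theorem \ref{thm:gap} and Corollary \ref{cor:slabs}); the facet
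bound of \cite{QL3} is a special case (Corollary \ref{cor:limit}).
In \S\ref{sec:count}, we prove that the count $n+1+2^d\binom{n+d-1}{n}$ is the minimum
over all centrally symmetric polytopes in general position (Theorem \ref{thm:lower}), and
that dominant frames are necessary for the facet structure of \S\ref{sec:frames}
(Theorem \ref{thm:converse}).
In \S\ref{sec:fans}, we characterize when spanning trees describe $\D$ for polytopes on a
common simplicial fan (Theorem \ref{thm:aligned}), we exhibit several such families
(Proposition \ref{prop:families}), and we bound the number of vertical faces of every
dimension (Theorem \ref{thm:faces}).
In \S\ref{sec:sep}, we extend the separation algorithm of \cite{QL3} to these families
(Theorem \ref{thm:sep}).

\section{Common axes}\label{sec:prior}

Let $a=(a^k_i)\in\R_{++}^{N_0\times[d]}$, and consider positive solutions $(\beta,M)$ of
\begin{equation}\label{eq:tree}
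\beta_i\le M_ka^k_i,\qquad (k,i)\in N_0\times[d].
\end{equation}
The nonempty sets of pairs that are tight at some solution are the cells of the regular
subdivision $\mathcal S(a)$ of $\Delta_n\times\Delta_{d-1}$ with heights $\log a^k_i$.
We view the pairs as arcs of the complete bipartite graph on $N_0\sqcup[d]$. A spanning
tree $T$ determines a unique $(\beta^T,M^T)$ with $M^T_0=1$ and equality in
\eqref{eq:tree} on $T$. The tree is \emph{feasible} if all of \eqref{eq:tree} then holds.
We call $a$ \emph{generic} if the alternating product of its entries around each simple
cycle differs from $1$.

\begin{theorem}[{\cite[Theorems 12, 22, 24, 25 and 31]{QL3}}]\label{thm:QL}
Let $\Po_k=\{x:\sum_ia^k_i|x_i|\le1\}$ for $k\in N_0$.
\begin{enumerate}
\item[(a)] The vertical facets of $\D$ are described by
$\sum_is_i\beta^T_ix_i\le\sum_kM^T_kz_k$, for feasible spanning trees $T$ and
$s\in\{\pm1\}^d$.
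\item[(b)] We have $f(\D)\le n+1+2^d\binom{n+d-1}{n}$. If $a$ is generic, then equality
holds, $(\beta^T,M^T)$ is tight only on $T$ for each feasible $T$, and $\mathcal S(a)$ is
a triangulation whose maximal cells are the feasible trees.
\item[(c)] For rational data, one can decide in polynomial time whether a point lies in
$\D$, and otherwise find a violated facet. If that facet is vertical, it is a most
violated inequality in (a).
\end{enumerate}
\end{theorem}

Thus, for generic data, the vertical facets come in $\binom{n+d-1}{n}$ groups of $2^d$,
and the facets of one group use the same vertices up to sign. This is the structure that
we seek without common axes.

The polytope $\D$ is the Cayley polytope of the $\Po_k$, and its vertical faces
correspond to the proper faces of $\sum_k\Po_k$. For upper and lower bound theorems on
general Minkowski sums, see \cite{AS} and \cite{Ad}. Our work on arbitrary axes was guided
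by an analogy with Mustafin varieties \cite{CHSW}, where lattices with a common basis give
subdivisions of $\Delta_n\times\Delta_{d-1}$, and much of the combinatorics survives for
lattices without one. We use no results from these three papers.

\section{Active sets, dominant frames, and a complete description of
\texorpdfstring{$\D$}{D}}\label{sec:frames}

In this section, we describe $\D$ for cross polytopes with arbitrary axes, under a
dominance condition. We first show that the type of a facet determines its vertices up to
sign (Lemma \ref{lem:support}). We then show that $d$ of the signs are free and determine
the others (Lemma \ref{lem:fixed}). The description follows
(Theorem \ref{thm:description}), and Proposition \ref{prop:cramer} gives the coefficients.

\medskip
\noindent{\bf Active sets.}
In \S\S\ref{sec:frames}--\ref{sec:count}, we assume that $\Po_k=-\Po_k$ for all $k$. Let
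the vertices of $\Po_k$ be $\pm p_e$, for $e\in E_k$, with one index for each antipodal
pair. Let $E$ be the disjoint union of the $E_k$, and write $k(e):=k$ for $e\in E_k$.
Then $\Po_k$ is a cross polytope exactly when $|E_k|=d$, and its \emph{axes} are the lines
$\R p_e$, which need not be orthogonal. For $\alpha\ne0$, the \emph{active sets} are
\[
I_k(\alpha):=\{e\in E_k:|\alpha^\top p_e|=M_k(\alpha)\},\qquad
I(\alpha):=\bigcup_{k\in N_0}I_k(\alpha).
\]
Because $M_k(\alpha)>0$, each element of $I(\alpha)$ gives exactly one vertex of
$\D^\alpha$.

\medskip
\noindent{\bf Dominant frames.}
A set $B\subset E$ has \emph{type} $u\in\Lambda_d$ if $|B\cap E_k|=u_k$ for all $k$. We
write $\det B$ for the determinant of $(p_e)_{e\in B}$, in a fixed order, and we call $B$
a \emph{frame} if $\det B\ne0$. Frames of every type exist, because each $\Po_k$ is full
dimensional. Given $B$, define the seminorms
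\[
\inn_k(\alpha):=\max_{e\in E_k\cap B}|\alpha^\top p_e|,\qquad
\out_k(\alpha):=\max_{h\in E_k\setminus B}|\alpha^\top p_h|,
\]
where an empty maximum is $0$. The frame $B$ is \emph{dominant} if for every
$\alpha\ne0$ there is a $k$ with $I_k(\alpha)\subset B$. Equivalently,
\begin{equation}\label{eq:dom}
\inn_k(\alpha)\le\out_k(\alpha)\ \text{ for all }k\in N_0
\quad\Longrightarrow\quad\alpha=0 .
\end{equation}
The family $(\Po_k)$ is \emph{dominated} if every type $u\in\Lambda_d$ has a dominant
frame $B_u$. Taking $u=d\one_k$ shows that each $\Po_k$ is then a cross polytope. For a
dominated family and $t\in\Lambda_{d-1}$, we put
\[
T_t:=\bigcup_{l\in N_0}\bigl(B_{t+\one_l}\cap E_l\bigr).
\]
This set has $n+d$ elements. It takes the place of a feasible spanning tree.

\begin{lemma}\label{lem:support}
Let the family be dominated, and let $t\in\Lambda_{d-1}$. If $\alpha\neq0$ and
$|I_k(\alpha)|\ge t_k+1$ for all $k\in N_0$, then $I(\alpha)=T_t$.
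\end{lemma}

\begin{proof}
Fix $l\in N_0$ and let $B:=B_{t+\one_l}$. Some $k$ has $I_k(\alpha)\subset B\cap E_k$.
For $k\ne l$, the set $B\cap E_k$ has only $t_k$ elements, so $k=l$. Comparing
cardinalities gives $I_l(\alpha)=B\cap E_l$.
\end{proof}

The next lemma is modeled on the existence and uniqueness arguments for complementarity
problems with P-matrices; see \cite{CD} for the block form of such problems.

\begin{lemma}\label{lem:fixed}
Let $t\in\Lambda_{d-1}$ and $l\in N_0$, let $B$ be a dominant frame of type $t+\one_l$,
and let $s\in\{\pm1\}^B$. The system
\begin{equation}\label{eq:fixed}
s_e\,\alpha^\top p_e=m_{k(e)}\ \ (e\in B),\qquad m_l=1,\qquad
m_k=\out_k(\alpha)\ \ (k\ne l)
\end{equation}
has exactly one solution $(\alpha,m)\in\R^d\times\R^{N_0}$. It satisfies $\alpha\ne0$,
$m=M(\alpha)$, $B\subset I(\alpha)$, and $|I_k(\alpha)|\ge t_k+1$ for all $k$.
\end{lemma}

\begin{proof}
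\emph{Existence.} Because $B$ is a frame, the first group of equations defines a linear
map $m\mapsto\alpha(m)$. Choose $R$ with $\Po_k\subset R\,\Po_l$ for all $k$. On the box
given by $m_l=1$ and $0\le m_k\le R$ for $k\ne l$, Brouwer's theorem gives a point with
\[
m_k=\min\{R,\ \out_k(\alpha(m))\},\qquad k\ne l .
\]
Put $\alpha:=\alpha(m)$. Then $\inn_l(\alpha)=1$, so $\alpha\ne0$. For $k\ne l$, we have
$\inn_k(\alpha)\le m_k\le\out_k(\alpha)$. Hence \eqref{eq:dom} forces $\out_l(\alpha)<1$,
and so $M_l(\alpha)=1$. It follows that $\out_k(\alpha)\le M_k(\alpha)\le R$. Therefore
$m_k=\out_k(\alpha)=M_k(\alpha)$ for $k\ne l$. In particular, $B\subset I(\alpha)$, and
$I_k(\alpha)$ contains an element outside $B$ for each $k\ne l$. This gives
$|I_k(\alpha)|\ge t_k+1$ for all $k$.

\emph{Uniqueness.} Let $(\alpha',m')$ be another solution, and put
$\delta:=\alpha-\alpha'$. Then $\inn_l(\delta)=0$, and for $k\ne l$,
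\[
\inn_k(\delta)\le|m_k-m'_k|=|\out_k(\alpha)-\out_k(\alpha')|\le\out_k(\delta).
\]
By \eqref{eq:dom}, $\delta=0$, and then $m=m'$.
\end{proof}

For $l=0$ and $B=B_{t+\one_0}$, we denote the vector $\alpha$ of Lemma \ref{lem:fixed} by
$\alpha^{t,s}$.

\begin{theorem}\label{thm:description}
A dominated family is in general position, and the vertical facets of $\D$ are described,
without repetition, by the normalized support inequalities
\[
F(\alpha^{t,s}),\qquad t\in\Lambda_{d-1},\quad s\in\{\pm1\}^{B_{t+\one_0}} .
\]
The facet described by $F(\alpha^{t,s})$ has type $t$ and active set $T_t$, and $T_t$
contains $B_{t+\one_l}$ for every $l\in N_0$. In particular,
\[
f(\D)=n+1+2^d\binom{n+d-1}{n}.
\]
\end{theorem}

\begin{proof}
Let $\D^\alpha$ be a vertical facet. It has at least $n+d$ vertices, so the nonnegative
integers $|I_k(\alpha)|-1$ sum to at least $d-1$. Hence Lemma \ref{lem:support} applies
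for some $t$, and $I(\alpha)=T_t$. So every vertical facet is a simplex, and those of type
$t$ have active set $T_t$.

By Lemmas \ref{lem:support} and \ref{lem:fixed}, the solution of \eqref{eq:fixed} for
$B=B_{t+\one_l}$ has active set $T_t$. Thus $B_{t+\one_l}\subset T_t$. Moreover, the face
described by $F(\alpha^{t,s})$ has $n+d$ vertices. A facet containing it is vertical and
also has $n+d$ vertices, so the face is a facet.

Conversely, let $\D^\alpha$ be a facet of type $t$, with $M_0(\alpha)=1$. Its active set
$T_t$ consists of $B:=B_{t+\one_0}$ and one further element of each $E_k$ with $k\in N$.
So $(\alpha,M(\alpha))$ solves \eqref{eq:fixed} for $l=0$ and
$s_e:=\sign(\alpha^\top p_e)$. By uniqueness, $\alpha=\alpha^{t,s}$. Since $t$ and $s$ are
recovered from the facet, there is no repetition.
\end{proof}

No fixed-point computation is needed to write these facets down. Fix $t$. For
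$s\in\{\pm1\}^{T_t}$, consider the $n+d$ linear equations
\begin{equation}\label{eq:linear}
s_e\,\alpha^\top p_e-m_{k(e)}=0,\qquad e\in T_t,
\end{equation}
in the $n+d+1$ unknowns $(\alpha,m)$, with rows and columns in a fixed order. Let
$(\hat\alpha(s),\hat m(s))$ be the solution given by Cramer's rule, whose entries are the
maximal minors with alternating signs. Let $\varepsilon_l$ be the sign of
$\hat m_l(1,\dots,1)$.

\begin{proposition}\label{prop:cramer}
For a dominated family, $\varepsilon_l\ne0$ for all $l$. The facets of type $t$ are
described by
\[
\varepsilon\,\hat\alpha(s)^\top x\le\varepsilon\sum_{k\in N_0}\hat m_k(s)z_k ,
\]
where $s\in\{\pm1\}^{T_t}$ and $\varepsilon\in\{\pm1\}$ range over the solutions of the
parity equations $\varepsilon_l\prod_{e\in B_{t+\one_l}}s_e=\varepsilon$, for $l\in N_0$.
\end{proposition}

\begin{proof}
Fix $l$ and let $B:=B_{t+\one_l}$. In the $n$ equations of \eqref{eq:linear} indexed by
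$T_t\setminus B$, replace $p_e$ by $\lambda p_e$, where $0\le\lambda\le1$. A solution with
$m_l=0$ satisfies $\inn_l(\alpha)=0$ and $\inn_k(\alpha)\le|m_k|\le\out_k(\alpha)$ for
$k\ne l$. By \eqref{eq:dom}, it is zero. So the minor $\hat m_l(s)$ is nonzero and keeps
its sign as $\lambda$ decreases to $0$. At $\lambda=0$, the modified equations read
$m_k=0$ for $k\ne l$, and the minor is $\prod_{e\in B}s_e$ times a number independent of
$s$. Hence
\[
\sign\hat m_l(s)=\varepsilon_l\prod_{e\in B_{t+\one_l}}s_e .
\]
Therefore the solution space of \eqref{eq:linear} is a line, and the parity equations say
that $\varepsilon\hat m(s)>0$.

Every facet of type $t$ gives a solution of \eqref{eq:linear} with $m>0$, for some $s$.
Conversely, take such a solution, scaled so that $m_0=1$. Let $B:=B_{t+\one_0}$, and for
$k\in N$ let $h_k$ be the element of $(T_t\cap E_k)\setminus B$. The solution satisfies
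\eqref{eq:fixed} with $\out_k(\alpha)$ replaced by the smaller seminorm
$|\alpha^\top p_{h_k}|$. So does $\alpha^{t,s|_B}$, because its active set is $T_t$. The
uniqueness argument of Lemma \ref{lem:fixed} applies to the modified system, so the two
vectors coincide.
\end{proof}

\section{Existence of dominant frames}\label{sec:existence}

We now give two sufficient conditions for dominance. The first is a system of linear
inequalities (Lemma \ref{lem:scaling}), and the second is a gap between determinants
(Theorem \ref{thm:gap}). For a frame $B$ and $h\in E\setminus B$, write
$p_h=\sum_{e\in B}c_{he}p_e$.

\begin{lemma}\label{lem:scaling}
A frame $B$ is dominant if there is $\mu\in\R^{N_0}_{++}$ such that
\begin{equation}\label{eq:scaling}
\sum_{e\in B}|c_{he}|\,\mu_{k(e)}<\mu_{k(h)}\qquad\text{for all }h\in E\setminus B .
\end{equation}
\end{lemma}

\begin{proof}
Given $\alpha\ne0$, choose $k$ maximizing $M_k(\alpha)/\mu_k$, and let $\theta>0$ be the
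maximum. For $h\in E_k\setminus B$, we have
$|\alpha^\top p_h|\le\sum_e|c_{he}|\,\theta\mu_{k(e)}<\theta\mu_k=M_k(\alpha)$.
So $I_k(\alpha)\subset B$.
\end{proof}

\begin{example}\label{ex:tilted}
Let $n=1$ and $d=3$. Let $\Po_0$ have the vertices $\pm p_i$, where $p_1,p_2,p_3$ are the
unit vectors, and let $\Po_1$ have the vertices $\pm q_i$, where
\[
q_1=(16,4,4),\qquad q_2=(1,2,1),\qquad q_3=(\tfrac14,\tfrac14,\tfrac12).
\]
The two polytopes share no axis. The frames of types $(3,0)$ and $(0,3)$ are trivially
dominant. The frame $\{p_2,p_3,q_1\}$ satisfies \eqref{eq:scaling} with $\mu=(1,4)$, and
$\{p_3,q_1,q_2\}$ does so with $\mu=(2,1)$. So $\D$ has $24$ vertical facets. Sixteen are
liftings of the facets of $\Po_0$ and $\Po_1$. The other eight have active set
$T_{(1,1)}=\{p_2,p_3,q_1,q_2\}$, and they are
\begin{align*}
|x_1-3x_2-3x_3|&\le3z_0+8z_1, & |11x_1-17x_2-17x_3|&\le17z_0+40z_1,\\
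|x_1+15x_2-15x_3|&\le15z_0+16z_1, & |x_1-17x_2+17x_3|&\le17z_0+16z_1 .
\end{align*}
\hfill$\clubsuit$
\end{example}

The shortest-cycle argument in the next proof adapts one that Brown, Laddha, Pittu, Singh
and Tetali \cite{BLPST} used for determinant maximization.

\begin{theorem}\label{thm:gap}
Let $\kappa:=1$ if the $\Po_k$ are cross polytopes with common axes, and let
$\kappa:=(3d^3)^d$ otherwise. A frame $B$ is dominant if $|\det B|>\kappa\,|\det B'|$ for
every other frame $B'$ of the same type.
\end{theorem}

\begin{proof}
Put $q:=1$ for common axes and $q:=d$ otherwise. For each $h$, at most $q$ of the $c_{he}$
are nonzero. Form a directed graph on $N_0$, with loops and parallel arcs, that has an arc
of weight $|c_{he}|$ from $k(h)$ to $k(e)$ whenever $c_{he}\ne0$. It suffices to show that
the weights on each simple directed cycle have geometric mean less than $1/q$. Indeed, all
cycles then have positive length for the arc lengths $-\log(q|c_{he}|)$. So there is a
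potential $\log\mu$ with $q|c_{he}|\mu_{k(e)}<\mu_{k(h)}$ on every arc, and
\eqref{eq:scaling} follows.

A simple cycle of length $\ell$ consists of pairs $(h_i,e_{i+1})$, with indices modulo
$\ell$, where the nodes $k(h_i)=k(e_i)$ are distinct. In particular, $\ell\le d$. Let
$A:=(c_{h_ie_j})_{i,j\in[\ell]}$. Replacing every $e_i$ by $h_i$ in $B$ preserves the type
and multiplies $|\det B|$ by $|\det A|$. Hence
\begin{equation}\label{eq:minor}
|\det A|<1/\kappa .
\end{equation}
For common axes, each row of $A$ has one nonzero entry, so $|\det A|$ is the product of the
weights on the cycle, and we are done.

In general, we claim that each simple cycle of length $\ell$ has geometric mean less than
$\ell^2/d^3$, which is at most $1/d$. Otherwise, take a shortest cycle whose geometric mean
$\lambda$ is at least $\ell^2/d^3$. Conjugating $A$ by a positive diagonal matrix changes
neither its determinant nor its products around cycles, so we may assume that
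$|A_{i,i+1}|=\lambda$ for all $i$. For $1\le r<\ell$, a nonzero entry $A_{i,i+1-r}$ forms
a cycle of length $r$ together with $r-1$ arcs of the given cycle. By minimality,
\[
|A_{i,i+1-r}|\,\lambda^{r-1}<(r^2/d^3)^r\le(r/\ell)^{2r}\lambda^r .
\]
We have $(\ell/r)^r\ge2^{\min\{r,\ell-r\}}$. This is clear for $r\le\ell/2$, and otherwise
it follows from $1+y\ge2^y$ for $y=(\ell-r)/r\in[0,1]$. Thus the entries of row $i$ other
than $A_{i,i+1}$ have absolute values summing to at most
$2\lambda\sum_{j\ge1}4^{-j}=2\lambda/3$. Consequently,
$\|Ay\|_\infty\ge(\lambda/3)\|y\|_\infty$ for all $y\in\mathbb C^\ell$, and every
eigenvalue of $A$ has modulus at least $\lambda/3\ge1/(3d^3)$. So
$|\det A|\ge(3d^3)^{-d}$, contrary to \eqref{eq:minor}.
\end{proof}

\begin{corollary}\label{cor:slabs}
For each $k\in N_0$, fix an arbitrary basis $(v_e)_{e\in E_k}$ of $\R^d$. For $w\in\R^E$,
let $p_e:=\exp(w_e)v_e$. There is a constant $\rho\ge0$ such that the family is dominated,
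and Theorem \ref{thm:description} applies, whenever
\[
\Bigl|\sum_{e\in B}w_e-\sum_{e\in B'}w_e\Bigr|>\rho
\]
for all distinct frames $B,B'$ of the same type. If all the bases coincide, then we can
take $\rho=0$.
\end{corollary}

\begin{proof}
The set of frames does not depend on $w$, and
$\log|\det B|=\sum_{e\in B}w_e+\log|\det(v_e)_{e\in B}|$. Let $\rho$ be $\log\kappa$ plus
the largest difference between two values of the last term. Then Theorem \ref{thm:gap}
applies to the frame of largest absolute determinant in each type. If the bases coincide,
then $\kappa=1$ and the last term is constant.
\end{proof}

The excluded $w$ lie in finitely many slabs, which occupy a fraction $O(1/L)$ of the cube
$[-L,L]^E$. For distinct axes, our constant $\rho$ requires lengths of very different
magnitudes. Example \ref{ex:tilted} shows that Lemma \ref{lem:scaling} can do much better.

\begin{corollary}\label{cor:limit}
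Suppose that the vectors $p_e$ are limits of the corresponding vectors of dominated
families. Then limits of the inequalities in Theorem \ref{thm:description}, together with
the non-vertical inequalities, describe $\D$. In particular,
$f(\D)\le n+1+2^d\binom{n+d-1}{n}$.
\end{corollary}

\begin{proof}
Scale the $2^d\binom{n+d-1}{n}$ vectors $\alpha^{t,s}$ to unit length, and pass to a
subsequence on which they all converge. The limits give valid inequalities $F(\alpha)$.
Suppose that $(x,z)$ satisfies them and has $z_k\ge0$ for all $k\in N_0$. Their right-hand
sides are positive, so $(\lambda x,z)$ satisfies them strictly for $0<\lambda<1$. This
point lies in all but finitely many of the approximating hulls, and hence in $\D$. Now let
$\lambda\to1$.
\end{proof}

By Corollary \ref{cor:slabs} with $\rho=0$, this covers all cross polytopes with common
axes. So we recover the bound of Theorem \ref{thm:QL}(b) for all data, without using
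subdivisions.

\section{The minimum number of facets, and a converse}\label{sec:count}

We next ask what happens for families that are not dominated. The count of
Theorem \ref{thm:description} fails as an upper bound (Example \ref{ex:many}), but it
remains a lower bound (Theorem \ref{thm:lower}). We then show that the structure in
Theorem \ref{thm:description} forces dominance (Theorem \ref{thm:converse}).

\begin{example}\label{ex:many}
Let $d\ge3$ and $n=d-2$. For $k\in N_0$ and $j\in[d]$, let $p_{k,j}$ have the entry $j$ in
coordinate $k+1$, the entry $d^2-j^2$ in coordinate $d$, and zeros elsewhere. For
$j_0,\dots,j_n\in[d-1]$, put $\alpha:=(2j_0+1,\dots,2j_n+1,1)$. Then
$\alpha^\top p_{k,j}=d^2+j(2j_k+1-j)$ is positive, and it is largest exactly for
$j\in\{j_k,j_k+1\}$. The corresponding $n+d$ points $(p_{k,j},\mathbf e_k)$ are affinely
independent. So they span a facet, and they still do after a small perturbation that makes
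each $(p_{k,j})_{j\in[d]}$ a basis. The resulting cross polytopes give at least
$(d-1)^{d-1}$ vertical facets, whereas $2^d\binom{n+d-1}{n}<8^d$. \hfill$\clubsuit$
\end{example}

B\'ar\'any and Lov\'asz \cite{BL} used the Borsuk--Ulam theorem to show that a centrally
symmetric simplicial $d$-polytope has at least $2^d$ facets. We apply their idea to each
type separately, using a probability computation of Wendel \cite{We}.

\begin{theorem}\label{thm:lower}
For centrally symmetric polytopes in general position, $\D$ has at least $2^d$ facets of
each type $t\in\Lambda_{d-1}$. Consequently,
\[
f(\D)\ge n+1+2^d\binom{n+d-1}{n}.
\]
This bound is attained by cross polytopes with any prescribed axes.
\end{theorem}

\begin{proof}
Write $\R^{d-1}=\bigoplus_{k\in N_0}\R^{t_k}$. For $e\in E_k$, let $\xi_e$ be a standard
Gaussian vector in $\R^{t_k}$, all chosen independently. Send the vertex
$(\pm p_e,\mathbf e_{k(e)})$ of $\D$ to $\pm\xi_e$, and extend affinely over each vertical
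facet. These facets are simplices that meet in common faces, so we obtain a continuous map
on their union, and it is odd in $x$.

The points of $\partial\D$ with all $z_k=1/(n+1)$ lie in vertical facets, and they form
the boundary of the symmetric convex body $\frac1{n+1}\sum_k\Po_k$. By the Borsuk--Ulam
theorem, the map vanishes at one of them. Call a vertical facet \emph{hit} if, for every
$k$, the origin of $\R^{t_k}$ lies in the convex hull of the images of its vertices in
$\bar\Po_k$. A facet containing our zero is hit. So is its image under $x\mapsto-x$, which
is a different facet. Thus at least two facets are always hit.

The vertices of a fixed facet have distinct indices $e$, so their images are independent
Gaussian vectors. Almost surely, $j$ or fewer such vectors in $\R^j$ are linearly
independent. So a facet of type $t'\ne t$, which has $t'_k<t_k$ for some $k$, is hit with
probability zero. On the other hand, $j+1$ such vectors almost surely have a unique linear
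dependence up to scale, with no zero coefficient. By symmetry, its coefficients all have
the same sign with probability $2^{-j}$. So a facet of type $t$ is hit with probability
$\prod_k2^{-t_k}=2^{1-d}$. Since the expected number of hit facets is at least $2$, there
are at least $2^d$ facets of type $t$. The last claim follows from
Corollary \ref{cor:slabs}.
\end{proof}

Almost all families of cross polytopes are in general position: if $n+d+1$ vertices with
distinct indices, meeting every $\bar\Po_k$, lie on a hyperplane, then a nonzero polynomial
in the $p_e$ vanishes.

\medskip
\noindent{\bf Mixed volumes.}
We use the following facts from \cite[Section 5.1]{Sch}. The mixed volume
$V(K_1,\dots,K_d)$ of polytopes is monotone in each argument. It is positive if and only if
there are segments in the $K_i$ with independent directions. Moreover,
\begin{equation}\label{eq:mv}
V(K_1,\dots,K_d)=\frac1d\sum_{\|\nu\|=1}\Bigl(\max_{x\in K_1}\nu^\top x\Bigr)\,
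V(K_2^\nu,\dots,K_d^\nu),
\end{equation}
where the last factor is a mixed volume in dimension $d-1$. For $u\in\Lambda_d$, let
$V_u(\Po)$ be the mixed volume in which $\Po_k$ occurs $u_k$ times. In multi-index
notation, $\Vol(\sum_kz_k\Po_k)=\sum_u\frac{d!}{u!}V_u(\Po)z^u$.

\begin{theorem}\label{thm:converse}
For centrally symmetric polytopes $\Po_0,\dots,\Po_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] The family is dominated.
\item[(ii)] The family is in general position, and for every $t\in\Lambda_{d-1}$ there are
exactly $2^d$ facets of type $t$, all with the same active set.
\end{enumerate}
In this case, the dominant frame $B_u$ of each type is unique, and
\[
\Vol(\D)=\frac{2^d}{(n+d)!}\sum_{u\in\Lambda_d}|\det B_u| .
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:description} shows that (i) implies (ii). Assume (ii), and let $T_t$ now
denote the common active set of the facets of type $t$.

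\emph{Stability.} The vertex sets of the vertical facets do not change under small
perturbations of the $p_e$. Indeed, each old facet persists, because it is a simplex and
all other vertices lie strictly on one side of it. Suppose that arbitrarily small
perturbations produce a new vertical facet. On a subsequence, its vertex set is fixed and
its unit normals converge to some $\alpha$. Then $\D^\alpha$ contains these vertices, of
which there are at least $n+d$. By general position, they are the vertices of an old
facet, a contradiction.

\emph{The mixed volumes.} Fix $u\in\Lambda_d$ and $l$ with $u_l>0$, and put
$t:=u-\one_l$. Compute $V_u(\Po)$ by \eqref{eq:mv} with $K_1=\Po_l$. A direction $\nu$
contributes only if $\dim\Po_k^\nu\ge t_k$ for all $k$, that is, only if $\D^\nu$ is a
facet of type $t$. For such a facet, fix a vertex $y_k$ of each simplex $\Po_k^\nu$. The
$d-1$ edge vectors $y-y_k$, for $k\in N_0$ and the other vertices $y$ of $\Po_k^\nu$, are
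independent. They span a parallelepiped whose volume is $(d-1)!$ times the last factor in
\eqref{eq:mv}. So the facet contributes to $d!\,V_u(\Po)$ the absolute value of the
determinant of $y_l$ and these edge vectors.

This determinant is nonzero, so its sign is locally constant. By multilinearity, it is a
sum of terms $\pm\det B$, one for each $B\subset T_t$ of type $u$. Summing over the $2^d$
facets, we obtain, in a neighborhood of the given data,
\[
d!\,V_u(\Po)=\sum_{B\text{ of type }u}\eta_B\det B ,
\]
with constants $|\eta_B|\le2^d$ that vanish unless $B\cap E_l=T_{u-\one_l}\cap E_l$. The
$\det B$ are linearly independent polynomials in the vectors $p_e$, so the $\eta_B$ do not
depend on $l$. Hence the only possible nonzero term belongs to
\begin{equation}\label{eq:Bu}
B_u:=\bigcup_{l:\,u_l>0}\bigl(T_{u-\one_l}\cap E_l\bigr).
\end{equation}
Thus $0<d!\,V_u(\Po)\le2^d|\det B_u|$, and $B_u$ is a frame.

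For $u_k>0$, let $\Q_k:=\conv\{\pm p_e:e\in B_u\cap E_k\}\subset\Po_k$. These cross
polytopes lie in complementary subspaces, so
$\Vol(\sum_kz_k\Q_k)=2^d|\det B_u|z^u/u!$, and $d!\,V_u(\Q)=2^d|\det B_u|$. By
monotonicity,
\begin{equation}\label{eq:equal}
d!\,V_u(\Po)=d!\,V_u(\Q)=2^d|\det B_u|
\end{equation}
throughout the neighborhood.

\emph{Dominance.} Suppose that $B_u$ violates \eqref{eq:dom} at some $\alpha\ne0$. Slightly
lengthen all $p_h$ with $h\notin B_u$, so that $\inn_k(\alpha)<M_k(\alpha)$ for all $k$,
while \eqref{eq:equal} still holds. We now use the truncation argument of Bihan and
Soprunov \cite[Theorem 3.3]{BS}. For small $\epsilon>0$, each polytope
$\Po'_k:=\Po_k\cap\{x:\alpha^\top x\le M_k(\alpha)-\epsilon\}$ contains $\Q_k$ and has a
facet with outer normal $\alpha$. By \eqref{eq:mv}, replacing one copy of $\Po'_l$ by
$\Po_l$ strictly increases $V_u(\Po')$. So $V_u(\Q)\le V_u(\Po')<V_u(\Po)$, contrary to
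\eqref{eq:equal}. This proves (i).

Finally, by Theorem \ref{thm:description}, any choice of dominant frames satisfies
\eqref{eq:Bu}, which proves uniqueness. The volume formula follows from \eqref{eq:equal}
by integrating $\Vol(\sum_kz_k\Po_k)$ over the simplex, where $\int z^u\,dz=u!/(n+d)!$.
\end{proof}

\begin{remark}
The condition on active sets in (ii) cannot be omitted. A square and its rotation by
$\pi/4$ attain the bound of Theorem \ref{thm:lower}, but each type has two active sets. We
do not classify all equality cases of that bound.
\end{remark}

\section{Simplicial fans, spanning trees, and the number of faces}\label{sec:fans}

We now keep a common system of rays, but allow other shapes, and we no longer assume
symmetry. Our approach is to apply Theorem \ref{thm:QL} on each cone of a fan, and to
determine when the local hulls fit together. Convexification through a fundamental domain
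was used for sign- and permutation-invariant sets in \cite{KTR}.

\medskip
\noindent{\bf Aligned families.}
Let $\Sigma$ be a complete simplicial fan in $\R^d$, and let $\mathcal R$ contain one
generator of each ray. We identify each cone with its set $\sigma\subset\mathcal R$ of
generators. For $b\in\R^{\mathcal R}_{++}$, let $\gamma_b$ be the function that is linear
on each cone and has $\gamma_b(v)=b_v$ for $v\in\mathcal R$. We assume that
\[
\Po_k=\{x:\gamma_{a^k}(x)\le1\},\qquad a^k\in\R^{\mathcal R}_{++},\quad k\in N_0 .
\]
This holds whenever $\Sigma$ refines the face fan of each $\Po_k$. Theorem \ref{thm:QL}
concerns the fan of orthants. For $M\in\R^{N_0}_{++}$, put $b(M)_v:=\min_kM_ka^k_v$. The
family is \emph{aligned} if $\gamma_{b(M)}$ is convex for every $M$. It is \emph{strictly
aligned} if, in addition, each $\gamma_{b(M)}$ has distinct linear pieces on distinct
maximal cones.

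Let $\sigma$ be a maximal cone, let $a|_\sigma:=(a^k_v)_{k\in N_0,v\in\sigma}$, and let $T$
be a spanning tree on $N_0\sqcup\sigma$ that is feasible for $a|_\sigma$. Define
$\alpha^{\sigma,T}$ by $v^\top\alpha^{\sigma,T}=\beta^T_v$ for $v\in\sigma$. The
\emph{tree inequality} is
\begin{equation}\tag{$F(\sigma,T)$}
x^\top\alpha^{\sigma,T}\le\sum_{k\in N_0}M^T_kz_k .
\end{equation}

\begin{theorem}\label{thm:aligned}
The following are equivalent.
\begin{enumerate}
\item[(i)] The family is aligned.
\item[(ii)] Every tree inequality is valid for $\D$.
\item[(iii)] The tree inequalities describe exactly the vertical facets of $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a maximal cone $\sigma$, let
$\D_\sigma:=\conv\bigcup_k(\Po_k\cap\cone\sigma)\times\{\mathbf e_k\}\subset\D$. In the
coordinates $y$ given by the basis $\sigma$, the set $\Po_k\cap\cone\sigma$ is the
nonnegative part of the cross polytope $\{y:\sum_{v\in\sigma}a^k_v|y_v|\le1\}$. Moreover,
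$\D_\sigma$ is the part $y\ge0$ of the hull of these cross polytopes. Indeed, if
$0\le y=\sum_kz_ky^k$, then $y\le\sum_kz_k|y^k|$, and we can decrease the coordinates of
the $|y^k|$, keeping them nonnegative, until equality holds. So Theorem \ref{thm:QL}(a)
gives
\begin{equation}\label{eq:local}
\D_\sigma=\{(x,z):x\in\cone\sigma,\ z_k\ge0\ (k\in N_0),\
F(\sigma,T)\text{ for all feasible }T\}.
\end{equation}
The facets in Theorem \ref{thm:QL}(a) with all $s_i=1$ have only vertices with $y\ge0$.
Hence each $F(\sigma,T)$ is tight at $n+d$ affinely independent points of $\D_\sigma$.

(i)$\Rightarrow$(ii). The function $x^\top\alpha^{\sigma,T}$ is the linear piece of
$\gamma_{b(M^T)}$ on $\sigma$. By convexity,
$x^\top\alpha^{\sigma,T}\le\gamma_{b(M^T)}(x)\le M^T_k\gamma_{a^k}(x)$ for all $x$ and $k$.
So $F(\sigma,T)$ holds on every $\bar\Po_k$.

(ii)$\Rightarrow$(iii). A point satisfying all tree inequalities and the non-vertical
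inequalities lies in some $\D_\sigma$, by \eqref{eq:local}. So these inequalities describe
$\D$. Each tree inequality describes a facet, by the affine independence noted above.

(iii)$\Rightarrow$(i). By \eqref{eq:local}, $\D=\bigcup_\sigma\D_\sigma$. Fix $M$ and let
$K:=\conv\bigcup_kM_k^{-1}\Po_k$. The set $K$ contains the origin and all points
$v/b(M)_v$, so it contains $\{x:\gamma_{b(M)}(x)\le1\}$. Conversely, let
$x=\sum_k\lambda_kx^k/M_k$ with $x^k\in\Po_k$, $\lambda\ge0$ and $\sum_k\lambda_k=1$. Put
$S:=\sum_k\lambda_k/M_k$ and $z_k:=\lambda_k/(SM_k)$. Then $(x/S,z)$ lies in $\D$, and
hence in some $\D_\sigma$. So we may choose all the $x^k$ in $\cone\sigma$, and then
\[
\gamma_{b(M)}(x)=\sum_k\lambda_k\gamma_{b(M)}(x^k)/M_k
\le\sum_k\lambda_k\gamma_{a^k}(x^k)\le1 .
\]
Thus $\gamma_{b(M)}$ is the gauge of the convex set $K$, and it is convex.
\end{proof}

\begin{proposition}\label{prop:families}
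The following families are aligned.
\begin{enumerate}
\item[(a)] Let $W$ be a finite reflection group of rank $d$, with closed fundamental
chamber $C$, and let $\Sigma$ be its fan of chambers. Take any polytopes
$\Po_k=\{x:(wc^k)^\top x\le1\text{ for all }w\in W\}$ with $c^k\in C$. The family is
strictly aligned if all $c^k$ lie in the interior of $C$.
\item[(b)] Let $r:2^{[d]}\to\R_+$ be nondecreasing and submodular, and let
$g_k:\R_+\to\R_+$ be nondecreasing and concave, vanishing exactly at $\emptyset$ and at
$0$, respectively. Let $\Sigma$ be the fan of chambers of the group of signed
permutations, and take
\[
\Po_k=\Bigl\{x:\int_0^\infty g_k\bigl(r(\{i:|x_i|>\theta\})\bigr)\,d\theta\le1\Bigr\}.
\]
\item[(c)] Let $\Sigma$ be the face fan of any simplicial polytope with vertex set
$\mathcal R$. Take any $a^k\in[1,1+\epsilon]^{\mathcal R}$, where $\epsilon>0$ is small
enough in terms of that polytope alone. This family is strictly aligned.
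\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use standard facts from \cite[Chapter 1]{Hu}. The simple roots $r_1,\dots,r_d$
satisfy $r_i^\top r_j\le0$ for $i\ne j$. The chamber
$C=\{x:r_i^\top x\ge0\text{ for all }i\}$ is generated by the dual basis $v_1,\dots,v_d$.
Also, $(wc)^\top x\le c^\top x$ for all $c,x\in C$ and $w\in W$.

Take $\mathcal R:=\bigcup_iWv_i$, so that $a^k_{wv_i}=v_i^\top c^k$. Then $\gamma_{b(M)}$
is $W$-invariant, and on $C$ it equals $c^\top x$, where $c:=\sum_j\beta_jr_j$ and
$\beta_j:=\min_kM_kv_j^\top c^k$. Fix $i$, and let $k$ attain the minimum defining
$\beta_i$. Because $r_i^\top r_j\le0$ for $j\ne i$,
\[
r_i^\top c=\sum_j\beta_j\,r_i^\top r_j\ \ge\ \sum_jM_k(v_j^\top c^k)\,r_i^\top r_j
=M_k\,r_i^\top c^k\ge0 .
\]
So $c\in C$, and $\gamma_{b(M)}(x)=\max_w(wc)^\top x$ is convex. If all $c^k$ are interior
points of $C$, then so is $c$, and the vectors $wc$ are distinct.

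(b) Take $\mathcal R:=\{0,\pm1\}^d\setminus\{0\}$. The integral is linear on each chamber,
and its value at $v\in\mathcal R$ is $g_k(r(\{i:v_i\ne0\}))$. So $\gamma_{b(M)}$ is the
same integral with $g:=\min_kM_kg_k$ in place of $g_k$. This function is nondecreasing and
concave, so $g\circ r$ is nondecreasing and submodular. Its Lov\'asz extension is therefore
convex and nondecreasing on $\R^d_+$ \cite{Lo}. Since $\gamma_{b(M)}(x)$ is the value of
that extension at $|x|$, it is convex.

(c) A small perturbation of the vertices of a simplicial polytope along their rays
preserves its face fan. So, for small $\epsilon$, each $\gamma_b$ with
$b\in[1,1+\epsilon]^{\mathcal R}$ is convex, with distinct linear pieces. It remains to
note that $b(M)/\min_kM_k\in[1,1+\epsilon]^{\mathcal R}$.
\end{proof}

In (a), the group of sign changes gives exactly the polytopes of Theorem \ref{thm:QL}. The
group of signed permutations gives the sorted $\ell_1$ balls
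$\{x:\sum_ic_i|x|_{(i)}\le1\}$, where $c_1\ge\dots\ge c_d\ge0$ and
$|x|_{(1)}\ge\dots\ge|x|_{(d)}$ are the sorted absolute values. An edge of such a ball can
involve all $d$ coordinates, whereas the edges in Theorem \ref{thm:QL} involve at most two.
When $r$ is a probability measure, (b) is a disjunction of bounds on distortion risk
measures of $|x|$.

\begin{example}\label{ex:sorted}
Take the sorted $\ell_1$ balls with $c^0=(3,2,1)$ and $c^1=(6,2,1)$. On each chamber, the
data are the partial sums $(3,5,6)$ and $(6,8,9)$. There are three feasible trees, with
$M^T_1=\frac12,\frac58,\frac23$. So $\D$ is described by $0\le z_1\le1$ and
\begin{align*}
3|x|_{(1)}+|x|_{(2)}+\tfrac12|x|_{(3)}&\le z_0+\tfrac12z_1,\\
3|x|_{(1)}+2|x|_{(2)}+\tfrac58|x|_{(3)}&\le z_0+\tfrac58z_1,\\
3|x|_{(1)}+2|x|_{(2)}+|x|_{(3)}&\le z_0+\tfrac23z_1 .
\end{align*}
Each line stands for $48$ facets. \hfill$\clubsuit$
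\end{example}

\medskip
\noindent{\bf Faces of every dimension.}
A cell of a subdivision of $\Delta_n\times\Delta_{m-1}$ is \emph{interior} if it is not
contained in the boundary, that is, if its arcs touch every node. By
\cite[Section 4]{DS}, a regular triangulation has exactly
\begin{equation}\label{eq:DS}
\binom{n+j}{n}\binom{n}{m-1-j}
\end{equation}
interior cells of dimension $n+j$. This is an upper bound for every regular subdivision.
Indeed, the subdivision is refined by a regular triangulation, and each of its interior
cells contains its own interior simplex of the same dimension.

\begin{theorem}\label{thm:faces}
Let the family be aligned, and let $\phi_m$ be the number of $m$-dimensional cones of
$\Sigma$. For $0\le j\le d-1$, the number of vertical faces of $\D$ of dimension $n+j$ is
at most
\[
\binom{n+j}{n}\sum_{m=j+1}^{d}\phi_m\binom{n}{m-1-j}.
\]
In particular,
\[
f(\D)\le n+1+\phi_d\binom{n+d-1}{n}.
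\]
Equality holds for all $j$ if the family is strictly aligned and $a|_\sigma$ is generic for
every maximal cone $\sigma$.
\end{theorem}

\begin{proof}
For a nonzero cone $\tau$ and a cell $H$ of $\mathcal S(a|_\tau)$, let
\[
\D_H:=\conv\{(v/a^k_v,\mathbf e_k):(k,v)\in H\}.
\]
This polytope has the same dimension as the cell. To see this, let $H$ be the tight set of
$(\beta,M)$. The homogenized points $(v/a^k_v,\one_k)$ equal
$M_k\,(v/\beta_v,\one_k/M_k)$. As $\tau$ is linearly independent, these are positive
multiples of the images of the vertices of the cell under an injective linear map.

\emph{The bound.} Let $\D^\alpha$ be a vertical face. Since $\D=\bigcup_\sigma\D_\sigma$,
some $\D^\alpha\cap\D_\sigma$ has the same affine hull as $\D^\alpha$. This face of
$\D_\sigma$ contains no point $(0,\mathbf e_k)$. So it is the convex hull of the points
$(v/a^k_v,\mathbf e_k)$ indexed by
\[
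H:=\{(k,v)\in N_0\times\sigma:\alpha^\top v=M_k(\alpha)a^k_v\}.
\]
The set $H$ touches every $k$, because no $z_k$ vanishes identically on $\D^\alpha$. Let
$\tau$ be the set of generators that it touches. Taking $\beta_v:=\alpha^\top v>0$ for
$v\in\tau$ shows that $H$ is an interior cell of $\mathcal S(a|_\tau)$. It has the
dimension of $\D^\alpha$, and it determines $\D^\alpha$. Summing \eqref{eq:DS} over all
$\tau$ gives the bound.

\emph{Equality.} Consider a tree inequality $F(\sigma,T)$. The set on which
$\gamma_{b(M^T)}(x)=x^\top\alpha^{\sigma,T}$ is convex, and by strict alignment it is
$\cone\sigma$. So no point $(v/a^k_v,\mathbf e_k)$ with $v\notin\sigma$ is tight. By
genericity, the facet described is therefore the simplex $\D_T$. Now let $H$ be an interior
cell of $\mathcal S(a|_\tau)$, and choose a maximal cone $\sigma\supset\tau$. Then $H$ is
also a cell of the triangulation $\mathcal S(a|_\sigma)$, so it lies in a feasible tree
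$T$. Hence $\D_H$ is a face of $\D_T$ that meets every $\bar\Po_k$, and it is a vertical
face of $\D$. Distinct cells give distinct vertex sets, and \eqref{eq:DS} counts the cells
exactly.
\end{proof}

By Proposition \ref{prop:families}(c), all these bounds are attained simultaneously, for
every $n$ and the face fan of every simplicial polytope. For the polytopes of
Proposition \ref{prop:families}(a), the sharp facet bound is
$n+1+|W|\binom{n+d-1}{n}$. In the setting of Theorem \ref{thm:QL}, we have
$\phi_m=2^m\binom dm$, and the case $j=d-1$ is the bound of Qu and Lee.

\section{Separation}\label{sec:sep}

The polytopes of \S\ref{sec:fans} can have exponentially many vertices and facets, but
separation needs only one cone.

\begin{theorem}\label{thm:sep}
Let the family be aligned, and let $(\bar x,\bar z)$ be rational. Suppose that we are given
a maximal cone $\sigma$ containing $\bar x$, with rational generators and rational
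$a|_\sigma$. In time polynomial in the length of these data, we can either certify that
$(\bar x,\bar z)\in\D$ or find a violated facet of $\D$. If the facet is vertical, it is
most violated among all normalized support inequalities.
\end{theorem}

\begin{proof}
First check the non-vertical inequalities, and return one if it is violated. Otherwise,
apply Theorem \ref{thm:QL}(c) to $a|_\sigma$ and to the coordinates of $\bar x$ in the
basis $\sigma$. These coordinates are nonnegative, so we may take all $s_i=1$. If no
inequality is violated, then $(\bar x,\bar z)\in\D_\sigma\subset\D$. Otherwise, we obtain
a tree inequality of $\sigma$ with maximum violation $\theta>0$, and it describes a facet
of $\D$ by Theorem \ref{thm:aligned}.

Add $\theta$ to $\bar z_0$, and then divide $\bar x$ and all $\bar z_k$ by $1+\theta$.
Because $M^T_0=1$, the new point satisfies \eqref{eq:local}, so it lies in $\D$. It
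therefore satisfies every normalized $F(\alpha)$. This says that the violation of
$F(\alpha)$ at $(\bar x,\bar z)$ is at most $\theta$.
\end{proof}

For sorted $\ell_1$ balls, and more generally for Proposition \ref{prop:families}(b), the
cone $\sigma$ is found by sorting $|\bar x|$. For sorted $\ell_1$ balls, separation thus
takes polynomial time, although $\D$ can have $2^d\,d!\binom{n+d-1}{n}$ vertical facets.

\begin{thebibliography}{99}

\bibitem{QL3} Y.~Qu, J.~Lee, More on disjunctive convex hulls of generalized cross
polytopes, arXiv:2610.05560, 2026.

\bibitem{QL2} Y.~Qu, J.~Lee, On disjunction convex hulls for generalized cross polytopes,
arXiv:2607.03460, 2026.

\bibitem{QL1} Y.~Qu, J.~Lee, On disjunction convex hulls by lifting, arXiv:2407.15244,
2024.

\bibitem{AS} K.~Adiprasito, R.~Sanyal, Relative Stanley--Reisner theory and upper bound
theorems for Minkowski sums, Publ. Math. IH\'ES 124 (2016) 99--163.

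\bibitem{Ad} K.~Adiprasito, Lefschetz and lower bound theorems for Minkowski sums,
arXiv:1711.07218, 2017.

\bibitem{CHSW} D.~Cartwright, M.~H\"abich, B.~Sturmfels, A.~Werner, Mustafin varieties,
Selecta Math. 17 (2011) 757--793.

\bibitem{CD} R.~W. Cottle, G.~B. Dantzig, A generalization of the linear complementarity
problem, J. Combin. Theory 8 (1970) 79--90.

\bibitem{BLPST} A.~Brown, A.~Laddha, M.~Pittu, M.~Singh, P.~Tetali, Determinant
maximization via matroid intersection algorithms, arXiv:2207.04318, 2022.

\bibitem{BL} I.~B\'ar\'any, L.~Lov\'asz, Borsuk's theorem and the number of facets of
centrally symmetric polytopes, Acta Math. Acad. Sci. Hungar. 40 (1982) 323--329.

\bibitem{We} J.~G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962)
109--111.

\bibitem{Sch} R.~Schneider, Convex Bodies: The Brunn--Minkowski Theory, 2nd ed., Cambridge
University Press, 2014.

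\bibitem{BS} F.~Bihan, I.~Soprunov, Criteria for strict monotonicity of the mixed volume of
convex polytopes, arXiv:1702.07676, 2017.

\bibitem{KTR} J.~Kim, M.~Tawarmalani, J.-P.~P. Richard, Convexification of
permutation-invariant sets and an application to sparse PCA, arXiv:1910.02573, 2019.

\bibitem{Hu} J.~E. Humphreys, Reflection Groups and Coxeter Groups, Cambridge University
Press, 1990.

\bibitem{Lo} L.~Lov\'asz, Submodular functions and convexity, in: Mathematical Programming:
The State of the Art, Springer, 1983, pp. 235--257.

\bibitem{DS} M.~Develin, B.~Sturmfels, Tropical convexity, Doc. Math. 9 (2004) 1--27.

\end{thebibliography}
\end{document}
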